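# Exact Recovery of Graphical Models with Hubs from Few Covariance Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a generic sparse $p\times p$ precision matrix from adaptively chosen entries of its inverse. Published guarantees need tree-like structure and deteriorate in the presence of hubs. We give one randomized procedure that works on *every* graph and uses $O((p+m)\log^2p+\tau)$ queries in expectation. Here $m$ is the number of edges, and $\tau$ measures how many pieces of the graph share the same boundary. If the graph has a spanning tree of bounded degree, the cost is within a factor $O(\log^2p)$ of the number of parameters, whatever its other edges are. The procedure is also optimal within that factor on each individual tree. As consequences we obtain dichotomies for all hereditary classes and all proper minor-closed classes. The results concern exact queries, and the running time is not polynomial in general.

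## 1 Introduction

Suppose a $p$-dimensional Gaussian vector has positive definite covariance $\Sigma$ and precision matrix $\Theta=\Sigma^{-1}$. Its *concentration graph* $G$ joins $i\ne j$ when $\Theta_{ij}\neq0$. If $G$ has $m$ edges, the model has $p+m$ parameters, whereas $\Sigma$ has order $p^2$ entries. Lugosi et al. (2021) proposed learning the model by *covariance queries*: the learner adaptively names pairs $(i,j)$ and receives $\Sigma_{ij}$. They showed that nearly linearly many queries suffice for generic models of bounded treewidth and bounded degree.

Some restriction is necessary. In a star, an edge between two leaves can be hidden in a single entry of $\Sigma$, so $\Omega(p^2)$ queries are needed. This has been taken to show that a degree bound is essential (Lugosi et al., 2021; Devroye et al., 2024). Yet many networks of interest have hubs. The question left open is which graphs can be recovered with about as many queries as they have parameters.

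We show that large degrees and large treewidth are not obstacles in themselves. Up to logarithmic factors, the only possible extra cost comes from many components attached to one and the same separator.

### 1.1 Notations and preliminaries

Let $V=\{1,\dots,p\}$ with $p\ge2$. For $A\subseteq V$, the *boundary* $N(A)$ consists of the vertices outside $A$ with a neighbor in $A$. Put $N[A]=A\cup N(A)$ and $\sigma(A)=|N(A)|$. Since $|N[A]|$ is a coverage function,
$$\sigma(A\cup B)+\sigma(A\cap B)\le\sigma(A)+\sigma(B).\tag{1}$$

We write $\Theta_u$ for column $u$ and $L(A)=\operatorname{span}\{\Theta_u:u\in A\}$. Thus $\theta\in L(A)$ exactly when $\Sigma\theta$ is supported in $A$. The support of a subspace is the union of the supports of its vectors. The support of $L(A)$ is $N[A]$.

We call $\Theta$ *generic* if every square submatrix whose determinant expansion has a non-zero term is non-singular. This is equivalent to Assumption 2 of Lugosi et al. (2021). It holds for almost every $\Theta$ on any given graph (Lemma 1).

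Section 2 presents the procedure, the theorems and earlier work. Section 3 discusses its cost, Section 4 gives examples and Section 5 concludes. All proofs are in Appendix A.

## 2 Methodology: *Exact* Splitting along Unknown Separators

A component $C$ of $G-Z$ is a *full component of $Z$* if $N(C)=Z$. Its *weight* $\omega(C)$ is the number of its vertices of degree at least $|Z|$ in $G$. List the full components of $Z$ as $C_1,C_2,\dots$ by decreasing size, breaking ties by decreasing weight and then in a fixed way. Those after the first $|Z|+1$ are *spare*. Define
$$\tau(G)=\sum_{Z\subseteq V}\ \sum_{i>|Z|+1}(i-|Z|-1)\,\omega(C_i).\tag{2}$$

The procedure rests on the following observation. The subspace $L(W)$ has dimension $|W|$ and occupies only $|W|+\sigma(W)$ coordinates. For generic $\Theta$ there is a converse: a subspace almost as large as its support reveals a block with small boundary. Moreover, $L(V\setminus R)$ is the kernel of the rows $R$ of $\Sigma$. Blocks can therefore be detected from a few rows of $\Sigma$ and then solved one at a time.

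We maintain the set $S$ of *solved* vertices, whose columns of $\Theta$ are known. Initially $S=\emptyset$. A call receives a subspace $L(W)$, but not the set $W$. With $S$ taken at the start of the call, write
$$X=W\setminus S,\quad I=W\cap S,\quad Z=N(W),\quad F=N[W],\quad w=|X|,\quad z=|Z|.$$
The first call receives $L(V)=\mathbb R^p$. No entry is queried twice.

**Procedure** RECOVER$(L(W))$

1. *Identify the block.* Read off $F,I,w,z$ and $Z\cap S$, and find $X$ as follows.
   - If $w>z$, the call is *large*. Query principal submatrices of order at most $2z+1$, as described in Appendix A.2.
   - If $w\le z$ and $|Z\cap S|>w$, the call is *rich*. The solved columns determine $X$ without queries.
   - Otherwise the call is *poor*. Let $U$ be the set formed in Step 2 of the parent call. A *suspect* is a vertex of $(F\cap U)\setminus S$ with no solved neighbor outside $F$. Query $\Sigma_{v,X\cup Z}$ for every suspect $v$. Note that $X\cup Z=F\setminus I$ is known.
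2. *Sample.* Let $k=\lceil200(z+1)\ln p\rceil$. Choose a uniformly random set $R\subseteq X$ of $\min(k,w)$ *pivots*. Query $\Sigma_{R,X\cup Z}$ and compute $L(U)$ for $U=W\setminus R$.
3. *Split.* While $U\not\subseteq S$, take an inclusion-maximal minimizer $W'$ of $\sigma(A)$ over the sets $A\subseteq U$ with $A\not\subseteq S$. Compute $L(W')$ and call RECOVER$(L(W'))$.
4. *Finish.* Compute $\Theta_r$ for $r\in R$, and add $R$ to $S$.

Steps 3 and 4 need no queries, and the procedure is told nothing about $G$.

**Theorem 1.** *For every generic $\Theta$, RECOVER returns $\Theta$. Its expected number of queries is*
$$O\big((p+m)\log^2p+\tau(G)\big),$$
*with an absolute implied constant.*

*Proof.* See Appendices A.2–A.4. ∎

The term $\tau$ is small under conditions that allow arbitrarily large degrees.

**Proposition 1.**

1. *If $G$ has a Hamiltonian path, or is 3-connected and planar, then $\tau(G)=0$.*
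2. *If $G$ has a spanning tree of maximum degree at most $D$, where $D\ge2$, then $\tau(G)\le2(D-2)m(1+\log_2p)$.*
3. *If no set has more than $t$ full components, then $\tau(G)\le tp(1+\log_2p)$.*

*Proof.* See Appendix A.5. ∎

The next theorem gives lower bounds for individual graphs.

**Theorem 2.** *Take any randomized algorithm that returns $\Theta$ with probability at least $2/3$ on every generic input. Let $Q(G)$ be the supremum of its expected number of queries over generic inputs whose graph is isomorphic to $G$.*

1. *For every graph, $Q(G)\ge\frac23(p+m)$.*
2. *For every graph, $Q(G)$ is at least one third of the number of pairs of non-adjacent vertices whose neighborhoods are the same clique.*
3. *For every tree, $Q(G)=\Omega(\tau(G)/\log p)$.*

*Proof.* See Appendix A.6. ∎

Hence RECOVER is optimal within $O(\log^2p)$ on every tree and on every graph with a spanning tree of bounded degree. This holds even against a correct algorithm tuned to that particular unlabeled graph.

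For two broad kinds of graph classes we obtain a complete answer. A class is *hereditary* if it is closed under induced subgraphs.

**Theorem 3.**

1. *If a hereditary class omits some star, its connected members can be recovered with $O(m\log^2p)$ expected queries. Otherwise it has connected members with $m=p-1$ that need $\Omega(p^2)$.*
2. *Fix $\kappa\ge1$ and a proper minor-closed class. If the class omits $K_{\kappa,t}$ for some $t$, its $\kappa$-connected members can be recovered with $O(p\log^2p)$ expected queries. Otherwise they need $\Omega(p^2)$ in the worst case.*

*The constants depend on the class and on $\kappa$.*

*Proof.* See Appendix A.7. ∎

**Remark 1.** We do not claim that $\tau(G)$ is a lower bound on every graph. Theorems 1 and 2 can leave a gap when separators of size at least two have many full components.

### 2.1 Related Work

The closest work is Lugosi et al. (2021). For trees of maximum degree $d$ they use $O(p\log p\,\max\{d,\log p\})$ queries, and they prove a worst-case lower bound of $\Omega(dp)$. They use $O(p\log^2p)$ queries when the 2-connected components and the degree of the block-cut tree are bounded. They use $O(p\log^5p)$ when treewidth and degree are bounded. Their algorithms also run in nearly linear time, which ours does not. Devroye et al. (2024) and Burova et al. (2026) study testing in the same model.

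Bennett et al. (2025) study effective resistance queries, and reconstruct a graph when a narrow tree decomposition is supplied. For distance queries, Kannan et al. (2018) obtain $\tilde O(p^{3/2})$ and Buraczewski and Gawrychowski (2026) obtain $p^{4/3+o(1)}$, both for bounded degree. Our counting argument for trees is in the spirit of the worst-case lower bound of Bastide and Groenland (2023).

Several ingredients are borrowed. The correspondence between ranks and separators is due to Sullivant et al. (2010). Mazumder and Hastie (2012) and Witten et al. (2011) find blocks of a precision matrix on the covariance side and solve them separately; their blocks have empty boundary. Random samples were used to control separators by Feige and Mahdian (2006), and in this model by Lugosi et al. (2021).

## 3 Computational Complexity

A call uses at most $3kw$ queries, apart from certain queries in poor calls. Every vertex of $X$ has degree at least $z$, so this cost can be charged to degrees. Usually each child either halves $w$ or doubles $z+1$. When this fails persistently, the pivots are hitting many spare components, and the cost can be charged to $\tau$.

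The exceptional queries are those between two unsolved boundary vertices of a poor call. Such a call may spend order $z^2$ queries to solve one vertex of degree $z$. Summing this estimate would lose the nearly linear dependence on $m$. Appendix A.4 shows that poor calls with a common boundary suspect are almost nested, so that only $O(m\log p)$ *distinct* entries are involved.

There are at most $p$ calls. Step 3 searches for a sparsest vector, and everything else is polynomial-time linear algebra. Exhaustive search gives $p^{z_{\max}+O(1)}$ arithmetic operations, where $z_{\max}$ is the largest boundary size of a call.

## 4 Examples

### 4.1 Graphs with hubs

In the table, $\tilde\Theta$ means that the upper and lower bounds agree within $O(\log^2p)$.

| Graph | Maximum degree | $\tau$ | Queries |
|---|---|---|---|
| Star | $p-1$ | $\Theta(p^2)$ | $\Theta(p^2)$ |
| $\sqrt p$ equal paths joined at a hub | $\sqrt p$ | $\Theta(p^{3/2})$ | $\tilde\Theta(p^{3/2})$ |
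| Path with $\sqrt p$ leaves at one end | $\sqrt p+1$ | $\Theta(p)$ | $\tilde\Theta(p)$ |
| Any 3-connected planar graph | up to $p-1$ | $0$ | $\tilde\Theta(p)$ |
| Grid plus $h$ universal vertices, $1\le h\le p/2$ | $p-1$ | $0$ | $\tilde\Theta(hp)$ |

Preferential attachment graphs are Hamiltonian with high probability when each new vertex brings a sufficiently large constant number of edges (Frieze et al., 2019). They are therefore recovered with $O(p\log^2p)$ queries, despite having degrees of order $\sqrt p$.

### 4.2 Resistor networks

Take a connected resistor network, and let $\Theta$ be its Laplacian with the row and column of one node $o$ deleted. In terms of effective resistances $\rho$,
$$\Sigma_{uv}=\tfrac12\big(\rho(u,o)+\rho(v,o)-\rho(u,v)\big).$$
By Lemma 1, $\Theta$ is generic for almost all conductances. Theorem 1 then holds for effective resistance queries, with $G$ the network minus $o$.

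## 5 Conclusions

The number of covariance entries needed to recover a generic model is bounded in terms of its parameter count and its repeated boundaries. Hubs alone do not make recovery expensive. It remains open to determine the cost on every individual graph, to attain these bounds in polynomial time, and to allow noisy answers.

## A Proofs

### A.1 Generic matrices

**Lemma 1.** *A positive definite matrix whose graph is a forest is generic. On any graph, almost every positive definite matrix is generic. So is the reduced Laplacian of a connected network, for almost all conductances.*

*Proof.* A non-zero term of $\det\Theta_{A,B}$ is a bijection $\phi:A\to B$ with all $\Theta_{a,\phi(a)}\ne0$. Following $\phi$ gives disjoint paths from $A\setminus B$ to $B\setminus A$ with inner vertices in $A\cap B$, and a permutation of the remaining set $C\subseteq A\cap B$. Conversely, such paths and the identity on $C$ give a non-zero term.

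In a forest, at most one edge set has $A\triangle B$ as its set of odd-degree vertices. All terms therefore use the same paths. The determinant is then, up to sign, the product of the path entries and $\det\Theta_{C,C}$, which is non-zero.

In a general graph, extend the paths to a spanning forest and set the other edge entries to zero. This shows that the minor is a non-zero polynomial in the parameters. For Laplacians, use a spanning tree of the network containing the paths. ∎

The paths above exist exactly when $V\setminus B$ can be linked onto $V\setminus A$ by disjoint paths. Jacobi's identity gives $\det\Theta_{A,B}=\pm\det\Theta\,\det\Sigma_{V\setminus B,V\setminus A}$. By Menger's theorem, genericity thus says that each $\operatorname{rank}\Sigma_{A,B}$ equals the least size of an $A$–$B$ separator. This is the assumption of Lugosi et al. (2021).

**Lemma 2.** *Let $\Theta$ be generic.*

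*(a) If each column of a submatrix $M$ takes part in a linear dependence among the columns, then $\operatorname{rank}M$ is the number of non-zero rows of $M$.*

*(b) If a non-zero subspace $L'\subseteq\mathbb R^p$ has support $T$, and $\Sigma L'$ has support $A$, then $\sigma(A)\le|T|-\dim L'$.*

*Proof.* (a) By genericity and König's theorem, the non-zero entries of $M$ are covered by columns $A_1$ and rows $B_1$ with $|A_1|+|B_1|=\operatorname{rank}M$. The other columns have rank at most $|B_1|$, so the columns in $A_1$ are independent modulo them. The hypothesis forces $A_1=\emptyset$. Hence $B_1$ contains every non-zero row.

(b) The kernel of $\Theta_{V\setminus T,A}$ contains $\Sigma L'$, which has support $A$. By (a), $|N[A]\setminus T|\le|A|-\dim L'$. ∎

### A.2 Proof of Theorem 1: correctness

By the choice in Step 3, every call satisfies
$$\sigma(A)\ge z\quad\text{for all }A\subseteq W\text{ that meet }X.\tag{3}$$
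For the first call this is trivial, since $z=0$. In particular, vertices of $X$ have degree at least $z$, and $z$ never decreases from parent to child. A call solves exactly the vertices of $X$. We now check that each step can be carried out.

**Reading the subspace.** The set $F$ is the support of $L(W)$, and $I=\{s\in S:\Theta_s\in L(W)\}$. Together with $\dim L(W)$, these give $w$, $z$ and $Z\cap S$.

Since $\Theta_{I,I}$ is invertible, $L(W)=L(I)\oplus L_0$ with $L_0=\{\theta\in L(W):\theta_I=0\}$. The space $L_0$ has dimension $w$ and is supported in $X\cup Z$. For $v\notin S$, the functional $\theta\mapsto(\Sigma\theta)_v$ vanishes on $L(I)$. Hence $\Sigma_{v,X\cup Z}$ determines it on $L(W)$, where it is non-zero exactly when $v\in X$.

This justifies Step 2, because $L(U)$ is the common kernel of the pivots' functionals. It also justifies Step 1 for poor calls, because every vertex of $X$ is a suspect.

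**Large calls.** We certify members of $X$ in rounds. Let $T$ consist of $2z+1$ uncertified vertices of $X\cup Z$, or of all of them if fewer remain. Query $\Sigma_{T,T}$.

The vectors of $L_0$ supported in $T$ form a space of dimension at least $|T|-z$. On this space the map $\theta\mapsto(\Sigma\theta)_T$ is known, and it is injective because $\Sigma_{T,T}$ is invertible. The support of its image therefore has at least $|T|-z$ vertices, all in $X$. Certify them.

Each round but the last certifies at least $z+1$ vertices, and the last certifies the rest of $X$. There are at most $2w/(z+1)$ rounds, so at most $2w(2z+1)$ entries are queried.

**Rich calls.** Fix $v\notin S$. We claim that no minimal dependent set $B\subseteq W\cup\{v\}$ of columns of $\Theta_{S,V}$ meets $X$.

Suppose one does, and put $A=B\cap W$. Lemma 2(a) gives $|N[B]\cap S|=|B|-1\le|A|$. Hence $|N(A)\cap S|\le|A\cap X|$. Also $N(A)\setminus S\subseteq(Z\setminus S)\cup(X\setminus A)$. Adding these bounds gives $\sigma(A)\le|Z\setminus S|+w<z$, contrary to (3).

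It follows that $v\in X$ exactly when $\Theta_{S,v}$ lies in the restriction of $L(W)$ to the coordinates $S$, but not in that of $L(I)$. The vector $\Theta_{S,v}$ is known by symmetry.

**Step 3.** Let $z'$ be the minimum in Step 3. Find a sparsest $\theta\in L(U)\setminus L(S)$. Let $T$ be its support, and let $A$ be the support of $\Sigma\theta$.

For a minimizer $B$ and $u\in B\setminus S$, the vector $\Theta_{V,B}\Theta_{B,B}^{-1}e_u$ is supported in $\{u\}\cup N(B)$. It lies outside $L(S)$ because $(\Theta_{B,B}^{-1})_{uu}>0$. So $|T|\le z'+1$. Lemma 2(b) gives $z'\le\sigma(A)\le|T|-1$, so equality holds throughout.

Take a matrix $M$ with kernel $L(U)$. Its columns in $T$ have rank exactly $z'$. Otherwise $T$ would support a two-dimensional subspace of $L(U)$ containing $\theta$, and Lemma 2(b) would contradict the minimality of $z'$.

Let $F'$ index all columns in the span of those in $T$. Let $L'$ consist of the vectors of $L(U)$ supported in $F'$. Then $\dim L'=|F'|-z'$. By Lemma 2(b), the support $W'\supseteq A$ of $\Sigma L'$ is a minimizer.

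Now let $B\supseteq A$ be any minimizer. The columns of $M$ in $N[B]\supseteq T$ have rank at most $|N[B]|-|B|=z'$. Hence $N[B]\subseteq F'$, $L(B)\subseteq L'$ and $B\subseteq W'$. So $W'$ is maximal, and taking $B=W'$ shows that $L'=L(W')$.

**Step 4.** For $r\in R$, choose $\theta\in L(W)$ with $(\Sigma\theta)_R=e_r$. Then $\theta=\Theta_r+\Theta_{V,U}a$ for some $a$. The columns in $U$ are known, so the equation $\theta_U=\Theta_{U,r}+\Theta_{U,U}a$ determines $a$, and hence $\Theta_r$. ∎

### A.3 Proof of Theorem 1: the main cost

In a poor call, call a query $(v,x)$ *exceptional* if $v\in Z$ is a suspect and $x\in Z\setminus S$. The other queries in its Step 1 number at most $4wz$. Step 2 costs at most $2kw$. So every call makes at most $3kw$ non-exceptional queries. We bound $\mathbb E\sum kw$ over all calls.

Condition on the history up to the start of a call with $w>k$. For $|Y|\le2z+1$ and a full component $C\subseteq W$ of $Y$, define its *mass*
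$$\mu(C)=|\{v\in C\cap X:\deg v\ge|Y|\}|.$$
Call $C$ *thin* if it is spare and $\mu(C)\le16w/k$. The call is *crowded* if the thin components of some such $Y$ have total mass at least $w/4$. Calls with $w\le k$ count as uncrowded.

**Uncrowded calls.** Say that a child *stalls* if $z'\le2z+1$ and $w'>w/2$. By (3), the child's unsolved vertices have degree at least $z'$ and lie in full components of $Z'$ contained in $W'$. These components contain no pivot. So if a child of an uncrowded call stalls, the pivots miss a union of non-thin components of some $Y$ whose mass is at least $w/4$.

There are at most $p^{4z+2}$ choices of $Y$. Each has at most $2z+2+k/16$ non-thin full components inside $W$. The probability of a stalled child is therefore at most
$$p^{4z+2}\,2^{2z+2+k/16}\,e^{-k/4}\le p^{6z+4}e^{-k/5}\le\tfrac12.$$
A call with $w\le k$ has no children at all.

The calls in which a given vertex $u$ belongs to $X$ form a chain. At most $1+2\log_2p$ of them have no stalled child, because each of these but the last halves $w$ or doubles $z+1$. All of them have $k=O((1+\deg u)\log p)$. Consequently
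$$\mathbb E\sum_{\text{uncrowded}}kw\le2\,\mathbb E\sum_{\text{no stalled child}}kw=O((p+m)\log^2p).$$

**Crowded calls.** Before the pivots are drawn, fix a witness $Y$ whose thin components have total mass $M\ge w/4$. *Charge* the pair $(C,v)$ if $C$ is a thin component containing a pivot and $v$ is counted in the mass of a later thin component of $Y$.

A thin $C$ contains a pivot with probability at least $1-e^{-k\mu(C)/w}\ge k\mu(C)/(17w)$. Since $k\ge128$, the expected number of charged pairs is at least
$$\frac{k}{17w}\cdot\frac{M^2-\sum_C\mu(C)^2}{2}\ge\frac{k}{34w}\,M\Big(M-\frac{16w}{k}\Big)\ge\frac{kw}{1088}.$$
No pair is charged twice. Indeed, the calls with $v\in X$ form a chain, and once a pivot falls in $C$, no descendant call contains $C$. By (2), at most $\tau(G)$ pairs can be charged. Hence $\mathbb E\sum_{\text{crowded}}kw\le1088\,\tau(G)$. ∎

### A.4 Proof of Theorem 1: the exceptional queries

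Subscripts now indicate calls, and $S_c$ is the solved set at the start of $c$. Poor calls have no children, since $w\le z\le k$. They are thus ordered in time, and $c<e$ implies $W_c\subseteq S_e$.

For every $s\in X_c$, fix a *fan*: one path from $s$ to each vertex of $Z_c$, disjoint except at $s$, with all vertices but the last in $W_c$. Such a fan exists by Menger's theorem. Otherwise fewer than $z_c$ vertices other than $s$ would separate $s$ from $Z_c$, and the component of $s$ would violate (3).

**Lemma 3.** *Let $c<e$ be poor calls.*

*(a) If $X_c$ meets $W_e$, then $W_c\subseteq W_e$.*

*(b) Let $s\in X_c\setminus F_e$. If a path of its fan ends outside $W_e$, then all vertices of that path before the last lie outside $F_e$.*

*Proof.* (a) Descend from the first call to $e$. Suppose a proper ancestor $a$ of $e$ has $W_c\subseteq W_a$, and let $b$ be the next call on the way. The pivots of $a$ are still unsolved when $e$ starts, so $W_c\subseteq U_a$. The set $W_b\cap W_c$ meets $X_c$, so (1) and (3) give $\sigma(W_b\cup W_c)\le z_b$. The maximality of $W_b$ yields $W_c\subseteq W_b$.

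(b) Put $Y=W_c\cap Z_e$. We first show that $|Y|\le|Z_c\cap W_e|$.

If $X_e\subseteq Z_c$, this follows from $|Y|\le|Z_e\cap S_e|\le w_e$. Otherwise some $u\in X_e$ lies outside $F_c$. The paths of its fan that end in $Y$ then cross $Z_c$ at distinct vertices of $W_e$, which gives the same inequality.

The paths from $s$ that end in $Z_c\cap W_e$ cross $Z_e$ at distinct vertices of $Y$. By the inequality they use all of $Y$. Every other path from $s$ avoids $Y$, and so cannot enter $F_e$ before its last vertex. ∎

Fix powers of two $\zeta$ and $\eta$. Until the last paragraph of this proof, consider only poor calls with
$$\zeta\le z<2\zeta,\qquad\eta\le w<2\eta.$$
Call a vertex *heavy* if its degree is at least $\zeta$, and let $n_\zeta$ be the number of heavy vertices. When such a call is opened, every unsolved vertex in its parent's set $U$ is heavy, by the minimality in Step 3. In particular, all suspects are heavy. We show that these calls make at most $16\zeta n_\zeta$ distinct exceptional queries.

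**Reduction.** For a vertex $v$, let $c^*$ be the last call in which $v$ is a suspect lying in the boundary. Let $c<c^*$ be another such call. Then $X_c\subseteq F_{c^*}$. Otherwise Lemma 3(b), applied to a path ending at $v$, would give $v$ a solved neighbor outside $F_{c^*}$.

By Lemma 3(a), either $W_c\subseteq W_{c^*}$ or $X_c\subseteq Z_{c^*}\cap S_{c^*}$. The second alternative holds for at most one $c$, because the sets $X_c$ are disjoint, have size at least $\eta$, and $|Z_{c^*}\cap S_{c^*}|<2\eta$.

Discard the queries $(v,x)$ with $x$ in the boundary of that one call or of $c^*$. This discards at most $4\zeta n_\zeta$ queries in all.

A remaining query $(v,x)$, made in a call $c$, has $x\in W_{c^*}$. The vertex $v$ lies in the set $U$ of the parent of $c$ and is still unsolved at $c^*$. So $c^*$ descends from that parent. Hence $x\in U\setminus S_c$, and $x$ is heavy.

Assign the query to the first call $f$ with $x\in W_f$. Then $c<f\le c^*$ and $v\notin S_f\cup W_f$.

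**Queries assigned to one call.** Fix $f$. Let $H$ be the set of heavy vertices of $W_f$ that lie in no earlier $W_c$. These sets are disjoint for different $f$, and $X_f\subseteq H$.

A query assigned to $f$ has $x\in H$ and $v,x\in Z_c$ for some $c<f$. Neither $v$ nor $x$ lies in the block of a call before $f$. We may therefore choose $c$ with $W_c$ inclusion-maximal among those calls.

If $W_c\subseteq W_f$, then $v\in Z_f$. This case accounts for at most $2\zeta|H|$ queries. Let $\mathcal M$ be the set of the other maximal calls. By Lemma 3(a), for $c\in\mathcal M$ the set $X_c$ misses $W_f$, and it misses $W_e$ for every later $e\in\mathcal M$. We claim that
$$|\{(c,x):c\in\mathcal M,\ x\in Z_c\cap H\}|\le5|H|.\tag{4}$$

To see this, choose $s_c\in X_c$ uniformly at random for each $c\in\mathcal M$. For any call $e$,
$$\mathbb E\,|\{c\in\mathcal M:c<e,\ s_c\in Z_e\}|\le|Z_e\cap S_e|/\eta<2.\tag{5}$$
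So the pairs in (4) with $s_c\in Z_f$ number at most $2|H|$ in expectation.

For any other pair, $s_c\notin F_f$. The fan path from $s_c$ to $x$ then has an inner vertex $y\in Z_f\cap S_f$. Fix such a $y$, and let $e$ be the last call of $\mathcal M$ with $y\in W_e$. Each $c$ has at most one path through $y$.

If $c<e$, that path passes through $W_e$ and ends outside it. Lemma 3(b) forces $s_c\in F_e$, and hence $s_c\in Z_e$. By (5), at most three pairs use $y$ in expectation. There are at most $w_f\le|H|$ choices of $y$. The left side of (4) does not depend on the random choices, so (4) follows.

Each pair in (4) accounts for at most $2\zeta$ queries. Hence at most $12\zeta|H|$ queries are assigned to $f$, which proves the bound $16\zeta n_\zeta$.

Finally, $\sum_\zeta\zeta n_\zeta\le2\sum_v\deg v=4m$, and $\eta$ takes at most $1+\log_2p$ values. So there are at most $64m(1+\log_2p)$ exceptional queries. With Appendix A.3, this proves Theorem 1. ∎

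### A.5 Proof of Proposition 1

**Lemma 4.** *If two distinct spare components intersect, one is at least twice as large as the other.*

*Proof.* Let them be $C$ and $D$, with boundaries $Z\ne Y$ and $|Y|\le|Z|$. Then $Z\setminus Y\neq\emptyset$. At least $|Z|+1$ full components of $Z$ precede $C$, so one of them, $C^*$, misses $Y$. The connected set $C^*\cup(Z\setminus Y)$ lies in a component $D^*$ of $G-Y$. All other components of $G-Y$ miss $Z$.

Suppose $D\ne D^*$. Then $D\subsetneq C$, so $Y$ meets $C$. At least two full components of $Y$ precede $D$, and one of them, $D'$, is not $D^*$. It misses $Z$ and is adjacent to $Y\cap C$, so it lies in $C$. Hence $|C|\ge2|D|$.

Suppose $D=D^*$. A full component $D'$ of $Y$ preceding $D$ lies in a component $C^\circ$ of $G-Z$. We have $C^\circ\ne C$, because $|D'|\ge|D|>|C^*|\ge|C|$. Also $Y\subseteq C^\circ\cup Z$, so every full component of $Z$ other than $C^\circ$ lies in $D$. These include $C$ and at least one of its predecessors. Hence $|D|\ge2|C|$. ∎

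Each vertex thus lies in at most $1+\log_2p$ spare components. This gives part 3.

In part 2, $G-Z$ has at most $1+(D-1)|Z|$ components. So a vertex $v$ counted in (2) has coefficient at most $(D-2)|Z|\le(D-2)\deg v$. Summing over $v$ proves part 2, and $D=2$ gives the Hamiltonian case.

In a 3-connected planar graph, a set with two full components has at least three vertices. A third full component would then give a $K_{3,3}$ minor. So no component is spare. ∎

### A.6 Proof of Theorem 2

**Part 1.** Draw $\Theta$ from a density on the $(p+m)$-dimensional model of $G$, and fix the algorithm's random seed. Let $P$ be a set of fewer than $p+m$ entries. The map $\Theta\mapsto\Sigma_P$ is injective on the inputs where the algorithm queries exactly $P$ and is correct.

This map is rational. Outside a null set it is therefore, in local coordinates, a projection with fibers of positive dimension. By Fubini's theorem, those inputs form a null set. So correct runs almost surely use at least $p+m$ queries.

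**Part 2.** Let $u,v$ be such a pair, with neighborhood $Z$. Add a small $\varepsilon$ to $\Sigma_{uv}$ and $\Sigma_{vu}$, and let $\Theta'$ be the new inverse. By the Woodbury formula, $\Theta'$ differs from $\Theta$ only within $Z\cup\{u,v\}$. It thus lies in the model of $G+uv$.

At $\varepsilon=0$ we have $\partial\Theta'_{uv}/\partial\varepsilon=-\Theta_{uu}\Theta_{vv}\ne0$. So $(\Theta,\varepsilon)\mapsto\Theta'$ is a local diffeomorphism there. Hence, for almost every $\Theta$, each such pair admits a generic $\Theta'\ne\Theta$.

The two inputs differ in one covariance entry. On input $\Theta$, the algorithm must query it with probability at least $1/3$. Sum over the pairs.

**Part 3.** In a tree, only single vertices $y$ have spare components, and $\omega(C)=|C|$ for these. For $s$ a power of two, let $t_{y,s}$ count the spare components of $y$ with size in $[s,2s)$. Using $2stt'\le\sqrt{s/s'}\,(st^2+s't'^2)$, we get
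$$\tau(G)\le\sum_y\sum_{s\le s'}2s\,t_{y,s}t_{y,s'}\le7\sum_s\sum_y s\,t_{y,s}^2 .$$
It suffices to show that $Q(G)=\Omega(\sum_ys\,t_{y,s}^2)$ for each $s$.

By Lemma 4, the components counted at scale $s$ are disjoint. So the terms with $t_{y,s}<200$ total at most $200p$, and part 1 covers them. Part 2 covers the other terms when $s=1$. Assume now that $s\ge2$, and keep only the vertices $y$ with $t_{y,s}\ge200$.

No such $y$ lies in a counted component $C$. Otherwise the largest component of $G-y$ would contain $V\setminus C$, and the spare components of $y$ would lie inside $C$, contrary to disjointness.

Order each counted component by increasing distance from its vertex $y$. Use unit variances, and choose the edge correlations so that the $i$th vertex has correlation $2^{-i}$ with $y$. Give the remaining edges correlation $1/2$. This tree model is generic by Lemma 1. For every $y$ and each $i=2,\dots,s$, permute the labels of the $i$th vertices uniformly and independently. Different permutations give different labeled trees.

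Fix $y$, and put $t=t_{y,s}$ and $M=t(s-1)$. Condition on the seed and on all permutations at other vertices. Correlations multiply along paths. So a query depends on the remaining permutations only if it names two distinct labels in the components of $y$. Its value is then determined by whether they share a component and, if so, which one. Reveal this information.

Call such a query *informative* if it involves a permuted label whose component has not yet been revealed. With $x=100/t\le1/2$, assign weights to its answers:

- $1-x$ for "different components";
- $x$ for "same component", when this reveals one label;
- $x/t$ for each of the $t$ possible answers that reveal two labels.

The weights at each step sum to at most one. Hence their products, summed over complete transcripts, total at most one.

At most $M$ labels are revealed. A transcript with at most $q=tM/400$ informative queries therefore has weight at least
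$$e^{-2xq}(10/t)^M=e^{-M/2}(10/t)^M.$$
Each transcript is correct for at most one of the $(t!)^{s-1}\ge(t/e)^M$ inputs. So the probability of succeeding within $q$ informative queries is at most $(e^{3/2}/10)^M<1/3$.

Thus, with probability at least $1/3$, the algorithm makes more than $st^2/800$ queries within the components of $y$. These sets of queries are disjoint for different $y$, and summing completes the proof. ∎

### A.7 Proof of Theorem 3

**Part 1.** If a non-empty $Z$ has $t$ full components, a vertex of $Z$ and one neighbor from each component induce $K_{1,t}$. In a connected graph the empty set has one full component. So if a star is omitted, Proposition 1(3) and Theorem 1 apply. Otherwise apply Theorem 2(2) to stars.

**Part 2.** Graphs in a proper minor-closed class have $m=O(p)$ (Mader, 1967). In a $\kappa$-connected graph, a set with $t\ge2$ full components has at least $\kappa$ vertices. Contracting these components gives a $K_{\kappa,t}$ minor. So if some $K_{\kappa,t}$ is omitted, Proposition 1(3) and Theorem 1 apply.

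Otherwise the class contains every graph formed by joining a $\kappa$-clique to an independent set, since each is a minor of some $K_{\kappa,t}$. These graphs are $\kappa$-connected, and Theorem 2(2) gives $\Omega(p^2)$. ∎
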